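# Sharp Sampling Complexity of Path Integral Methods Along an Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path integral methods compute a control as a weighted average of random trajectories, and give zero weight to those that violate a hard constraint. We determine, to leading order in the exponent, how many trajectories are required as the noise variance and temperature $\lambda$ tend to zero together. We consider a smooth nonlinear continuous-time system with additive noise, a smooth state constraint of order $k$, and a unique nondegenerate optimal trajectory that presses on the constraint for a positive length of time. Even with the best nominal control, estimating the control and the mean weight takes $\exp\{(D+o(1))\lambda^{-1/(2k+1)}\}$ samples, where $D$ is given by an integral involving the Lagrange multiplier. With the optimal nominal control and fewer samples, the computed control keeps too large a clearance, and we find the exact factor. No Gaussian sampling law can estimate the mean weight with a smaller power of $1/\lambda$ in the exponent. In contrast, a Gaussian truncated to the linearized constraint needs a number of trajectories independent of $\lambda$, provided the linearization point is within $O(\sqrt\lambda)$ of the solution.

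## I. Introduction

A vehicle in a hurry passes close to the obstacles in its way. A planner that works by simulation must therefore find, among its random trials, trajectories that stay close to an obstacle without touching it. The path integral (PI) method [1] and its model predictive version, MPPI [2], are planners of this kind. They are popular in robotics because the trials run in parallel and an obstacle can be entered as an indicator cost.

The method has a temperature $\lambda$. Lowering it brings the PI control closer to the deterministic optimum, but makes the weights more uneven. Yoon, Tao, Kim, Hovakimyan and Voulgaris [3] bounded the required number of samples by a multiple of $e^{2\mathbb E[S]/\lambda}$, where $S$ is the trajectory cost. They applied the bound to obstacle avoidance, argued from it in favor of steering the sampling covariance by feedback [4], and left open the trade-off between performance and sampling complexity as $\lambda$ varies.

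This paper determines that trade-off for hard obstacles in the small-noise limit, where the bound of [3] is infinite. The mechanism is as follows. Suppose that the input reaches the constraint through $k$ integrators. In time $\tau$ the noise changes the clearance by $\sqrt\lambda\,\tau^{k-1/2}$, and keeping this clearance for that time costs about $\sqrt\lambda\,\tau^{k+1/2}$. The weights tolerate a cost of order $\lambda$, so $\tau\approx\lambda^{1/(2k+1)}$. A useful sample must be lucky on about $1/\tau$ successive intervals.

### A. Relevant Research and Contribution

Recent finite-sample results treat a fixed number of time steps. Lei, Nešić and Pu [5] bound the error through a $\chi^2$ divergence. Under local strong convexity, Fiedler and Borghi [6] obtain a sample size polynomial in $1/\lambda$, with degree proportional to the number of steps. Pan et al. [7] show that linear feedback removes the exponential dependence on the horizon in unconstrained linear-quadratic problems. Homburger et al. [8] study the small-noise limit with infinitely many samples and no constraints. Constraint-aware samplers have been proposed, for example in [9]. The exact optimal feedback gives constant weights [10], but it requires the solution of the problem. We know of no matching upper and lower bounds in the presence of a state constraint.

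For $k=1$, the power $1/3$ and the Airy constant below are classical. They occur in the heat kernel outside a convex body [11], [12] and for paths conditioned to stay above a curved floor [13], [14]. We pass from weights to sample sizes by the argument of Chatterjee and Diaconis [15]. The behavior below the threshold is an instance of freezing in the random energy model [16], which was applied to exponential averages in [17].

Our contributions hold as $\lambda\to0$ under Assumptions 1 and 2, when the Lagrange multiplier has a nonzero absolutely continuous part.

1. We find the sampling threshold, including the constant in the exponent, for every order $k$ and nonlinear drift. No nominal control lowers it (Theorem 1).
2. For the optimal nominal control, we find the clearance of the computed trajectory as a function of the sample size (Theorem 2).
3. We show that Gaussian samplers cannot improve the power $1/(2k+1)$ (Theorem 3).
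4. We show that a truncated Gaussian, linearized close enough to the solution, removes the dependence on $\lambda$ (Theorem 4).

The lower bounds in Theorems 1 and 3 concern the accuracy of the mean weight, which is one of the two requirements in [3]. Theorem 2 exhibits the failure in the control itself.

## II. Preliminaries

### A. Notations

Let $\Omega$ be the space of continuous paths $[0,T]\to\mathbb R^m$ that start at zero. We write $\|\cdot\|$ for the supremum norm. The subspace $H$ consists of the absolutely continuous paths with $\|h\|_H^2=\int|\dot h|^2dt<\infty$. Its unit ball is compact in $\Omega$, and for smooth $v$ the functional $\langle v,\cdot\rangle_H$ extends continuously to $\Omega$.

We denote a standard Brownian motion by $\xi$ and the law of $h+\sqrt\lambda\,\xi$ by $P_h$. Primes on maps denote Fréchet derivatives. Positive constants $c,C$ do not depend on $\lambda$ and may change from line to line. All statements are for sufficiently small $\lambda$.

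### B. Path Integral Methods

Consider
$$dx_t=f(x_t,t)\,dt+B(t)\,d\omega_t,\qquad d\omega_t=u_t\,dt+\sqrt\lambda\,d\xi_t,$$
with a fixed initial state and control cost $\frac12\int|u|^2dt$. The noise level is the one that the PI method requires for this control cost [1]. As functions of the integrated input $\omega\in\Omega$, the state cost and the constraint are
$$S(\omega)=\phi(x_T)+\int_0^Tq(x_t,t)\,dt,\qquad G(\omega)(t)=g(x_t,t).$$
The obstacle is $\{g<0\}$. We take $f,B,g,q,\phi$ smooth, $f$ globally Lipschitz in $x$, and $q,\phi\ge0$. Then $S:\Omega\to\mathbb R$ and $G:\Omega\to C[0,T]$ are smooth.

The optimal path law, the value, and the integrated PI control are
$$Q=Z^{-1}e^{-S/\lambda}\,\mathbf 1\{G\ge0\}\,P_0,\qquad V_\lambda=-\lambda\log Z,\qquad\bar\omega=\mathbb E_Q\,\omega,$$
where $Z$ normalizes $Q$. This corresponds to the indicator cost of [3] with infinite weight.

### C. Monte Carlo Integration

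Draw $\omega^{(1)},\dots,\omega^{(N)}$ independently from a law $P$. The standard method with nominal control $\dot h$ uses $P=P_h$. Let $w$ be the density with respect to $P$ of the absolutely continuous part of $Q$. Thus the weights include the likelihood ratio, and the target does not depend on $P$. Put
$$\hat E=\frac1N\sum_nw(\omega^{(n)}),\qquad\hat\omega=\frac{\sum_nw(\omega^{(n)})\,\omega^{(n)}}{\sum_nw(\omega^{(n)})}.$$
Here $\hat E$ is the empirical mean weight divided by the true one. Computing $\hat\omega$ requires $w$ only up to a constant.

Let $u[\omega]$ be one entry of $(\omega_{t+\Delta t}-\omega_t)/\Delta t$, for fixed $t$ and $\Delta t$. Following the two error bounds of [3], we call the integration *accurate* if
$$|\hat E-1|\le\epsilon_1\quad\text{and}\quad|u[\hat\omega]-u[\bar\omega]|\le\epsilon_2\sqrt\lambda,\tag{1}$$
where $\epsilon_1,\epsilon_2\in(0,1)$. The next lemma is essentially from [15].

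**Lemma 1.** *Let $\mathcal E$ be an event.*

*(a) For $t>0$, $\ \mathbb P\{\hat E\ge t\}\le NP(\mathcal E)+Q(\mathcal E^c)/t$.*

*(b) If $Q\le\bar wP$ on $\mathcal E$ for a constant $\bar w$, then for $\varphi\in L^2(Q)$,*
$$\mathbb E\Big|\frac1N\sum_n(w\varphi)(\omega^{(n)})-\mathbb E_Q\varphi\Big|\le\|\varphi\|_{L^2(Q)}\Big(\sqrt{\bar w/N}+2\sqrt{Q(\mathcal E^c)}\Big).$$

*Proof.* For (a), use the union bound for the samples in $\mathcal E$ and Markov's inequality for the others. For (b), the estimate of $\mathbb E_Q[\varphi;\mathcal E]$ is unbiased, with variance at most $\bar w\,\mathbb E_Q\varphi^2/N$. On $\mathcal E^c$, the mean absolute estimate and the absolute true value are both at most $\mathbb E_Q[|\varphi|;\mathcal E^c]$. Apply Cauchy–Schwarz. ∎

### D. Gaussian Measures

We use the Cameron–Martin formula, Fernique's theorem, and the following facts.

**(F1) Schilder's theorem** [18]. As $M\to\infty$, the path $\xi/\sqrt M$ is exponentially tight and satisfies a large deviation principle with speed $M$. The rate is $\frac12\|z\|_H^2=\sup_v(\langle v,z\rangle_H-\frac12\|v\|_H^2)$, with the supremum over smooth $v$.

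**(F2) Entropy and drift** [19]. If $U\in H$ is adapted to a filtration in which $\xi$ is Brownian, the law of $\xi+U$ has entropy at most $\frac12\mathbb E\|U\|_H^2$ relative to Wiener measure. Every law of finite entropy has such a representation with equality, given by Föllmer's drift. If $\Theta\ge0$ on $\mathcal E$ and $\nu=\mathbb P\{\xi+U\in\mathcal E\}>0$, then Jensen's inequality and $x\log x\ge-1$ give
$$\log\mathbb E[e^{-\Theta(\xi)};\xi\in\mathcal E]\ge\log\nu-\nu^{-1}\Big(\mathbb E[(\Theta\mathbf 1_{\mathcal E})(\xi+U)]+\tfrac12\mathbb E\|U\|_H^2+1\Big).\tag{2}$$

**(F3) Brascamp–Lieb inequality** [20]. Multiplying Wiener measure by a log-concave density does not increase the variance of any continuous linear functional.

**(F4) Prékopa–Leindler inequality** [20]. Let $F_0,F_\pm\ge0$ be $P_0$-integrable, and suppose that
$$F_0(\eta)\ge\sqrt{F_+(\eta+z)F_-(\eta-z)}\;e^{-\|z\|_H^2/2\lambda}\qquad(\eta\in\Omega,\ z\in H).$$
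Then $(\int F_0\,dP_0)^2\ge\int F_+dP_0\int F_-dP_0$. To obtain this form, apply the finite-dimensional inequality to the first $j$ coefficients of an orthonormal expansion, conditionally on the rest, and let $j\to\infty$ by backward martingale convergence.

## III. Results

### A. Sampling complexity with the best nominal control

The deterministic problem is to minimize $J(h)=\frac12\|h\|_H^2+S(h)$ subject to $G(h)\ge0$. Our assumptions use the standard notions of multiplier and order for a state constraint [21].

**Assumption 1.** We have $g(x_0,0)>0$, and the deterministic problem has a unique minimizer $h^*$. There is a finite measure $\mu\ge0$, carried by the contact set $\{t:G(h^*)(t)=0\}$, with the following properties. Put
$$A(\omega)=\int G(\omega)\,d\mu,\qquad L=S-A,\qquad Y=G'(h^*).$$
Then $\langle h^*,v\rangle_H+L'(h^*)v=0$ for all $v\in H$. Moreover, $\|v\|_H^2+L''(h^*)[v,v]>0$ for every nonzero $v\in H$ with $Y(v)=0$ $\mu$-almost everywhere.

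**Assumption 2.** The constraint has order $k\ge1$. That is, with $g_0=g$ and $g_{j+1}=\partial_tg_j+(\partial_xg_j)f$, the products $(\partial_xg_j)B$ vanish near the optimal trajectory $x^*$ for $j\le k-2$. The gain $\sigma(t)=|(\partial_xg_{k-1})B|(x_t^*,t)$ is positive on $[0,T]$ and has $k$ bounded derivatives.

We call $A$ the *clearance*. It weights the margin from the obstacle by the multiplier, and it is the first-order excess cost of a trajectory near $x^*$.

Let $\beta$ be a scalar Brownian motion and $I(t)=\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}\,d\beta_s$. Define
$$F(\ell)=\sup_{\psi\in C[0,\ell]}\mathbb E\Big[e^{-\int_0^\ell(\psi+I)dt}\,\mathbf 1\{\psi+I\ge0\}\Big],\qquad\kappa_k=-\lim_{\ell\to\infty}\frac{\log F(\ell)}{\ell}.$$
Lemma 3 shows that $0<\kappa_k<\infty$. Let $p$ be the density of the absolutely continuous part of $\mu$, and set
$$\alpha=\frac2{2k+1},\qquad M=\lambda^{-1/(2k+1)},\qquad\Lambda=\lambda M,$$
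$$\Gamma=\kappa_k\int_0^T(\sigma p)^\alpha dt,\qquad D=(1-\alpha)\Gamma.$$

**Theorem 1.** *Under Assumptions 1 and 2, $V_\lambda=J(h^*)+\Gamma\Lambda+o(\Lambda)$. For every $\varepsilon>0$ there is $c>0$ such that each of the following holds with probability at least $1-e^{-cM}$.*

*(a) If $P=P_{h^*}$ and $N\ge e^{(D+\varepsilon)M}$, then $|\hat E-1|+|u[\hat\omega]-u[\bar\omega]|\le e^{-cM}$. In particular, (1) holds.*

*(b) If $P=P_h$ for any $h\in H$, possibly depending on $\lambda$, and $N\le e^{(D-\varepsilon)M}$, then $\hat E\le e^{-cM}$. In particular, (1) fails.*

*Proof.* We rewrite the weights and then prove five lemmas. Put $\eta=\omega-h^*$ and
$$R(\eta)=L(\omega)-L(h^*)-L'(h^*)\eta,\qquad W=e^{-(A+R)/\lambda}\,\mathbf 1\{G\ge0\}.$$
Unless stated otherwise, expectations use $\eta=\sqrt\lambda\,\xi$, and $L'',G''$ are evaluated at $h^*$. The Cameron–Martin formula and Assumption 1 give
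$$Z=e^{-J(h^*)/\lambda}\,\mathbb EW,\qquad dQ/dP_{h^*}=W/\mathbb EW.\tag{3}$$

For $\theta>0$ and $y\in C[0,T]$, let $\Phi_\theta(y)=e^{-\theta M\int y\,d\mu}\,\mathbf 1\{y\ge0\}$. Then $W^\theta=\Phi_\theta(G/\Lambda)e^{-\theta R/\lambda}$, and
$$\Phi_\theta(y)\le e^{C\varepsilon M}\Phi_\theta(\tilde y+\varepsilon)\quad\text{if }\|y-\tilde y\|\le\varepsilon.\tag{4}$$
When $\|\eta\|\le r\sqrt\Lambda$, Taylor's formula gives
$$G(\omega)/\Lambda=G(h^*)/\Lambda+Y(\eta)/\Lambda+O(r^2),\qquad|R|/\lambda\le Cr^2M.\tag{5}$$
For $\eta=\sqrt\lambda\,\xi$ we have $Y(\eta)/\Lambda=bY(\xi)$, where $b=M^{k-1/2}$.

For some $K>0$,
$$\|v\|_H^2+L''[v,v]+K\int Y(v)^2d\mu\ge c\|v\|_H^2\qquad(v\in H).\tag{6}$$
Otherwise, take violating unit vectors with $K\to\infty$ and $c\to0$. A subsequence converges in $\Omega$ to some $v$ with $\|v\|_H\le1$, $Y(v)=0$ $\mu$-a.e., and $1+L''[v,v]\le0$. This contradicts Assumption 1.

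The stationarity condition shows that $\dot h^*$ is bounded, so $x^*$ is Lipschitz. Let $X$ solve $dX=\partial_xf(x^*,t)X\,dt+B\,dv$ with $X_0=0$. By Assumption 2, $Y=Y(v)$ satisfies $Y^{(j)}=(\partial_xg_j)X$ for $j<k$, and
$$dY^{(k-1)}=c_k(t)X\,dt+\sigma(t)\,\mathbf e(t)^\top dv.\tag{7}$$
Here $c_k$ is a bounded row vector and $\mathbf e$ is a Lipschitz unit vector. Fix $t_0>0$ such that $G(h^*)>0$ on $[0,t_0]$.

**Lemma 2.** *Let $y\in W^{k,2}[0,T]$ vanish near $0$. There is $U\in H$, linear and causal in $y$, with $Y(U)=y$ and*
$$\|U\|_{L^2}+\|\dot U-\sigma^{-1}y^{(k)}\mathbf e\|_{L^2}\le C\|y^{(k-1)}\|_{L^2}.$$
*In particular, the functions $Y(v)$ with $v$ smooth are dense in $C[t_0,T]$.*

*Proof.* Use the feedback $\dot U=\sigma^{-1}(y^{(k)}-c_kX)\mathbf e$ in (7). In the equations for $X$ and $U$, integrate the term $y^{(k)}$ by parts and apply Gronwall's inequality. The last claim follows because smooth paths are dense in $H$. ∎

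**Lemma 3.** *(a) The limit $\kappa_k$ exists, lies in $(0,\infty)$, and satisfies $F(\ell)\ge e^{-\kappa_k\ell}$.*

*(b) For every $\varepsilon>0$ there are stationary processes $y,u$, adapted to the increments of a two-sided Brownian motion $\beta$, such that $y,\dots,y^{(k-1)}$ have finite second moments and*
$$y\ge0,\qquad dy^{(k-1)}=u\,dt+d\beta,\qquad\mathbb E[y+\tfrac12u^2]\le\kappa_k+\varepsilon.$$

*(c) $\kappa_1=2^{-1/3}|z_1|\approx1.856$, where $z_1$ is the first zero of the Airy function.*

The proof is in the Appendix. The supremum over $\psi$ in $F$ makes the next bound uniform over nominal controls. Part (b) will show that this supremum loses nothing.

**Lemma 4.** *For $\theta>0$,*
$$\sup_{\psi\in C[0,T]}\mathbb E\,\Phi_\theta(\psi+bY(\xi))\le e^{-\Gamma\theta^\alpha M+o(M)}.$$

*Proof.* Discard the singular part of $\mu$. Cut $[0,T]$ into blocks $[t_j,t_j+\ell/M]$, discarding a final incomplete block. By (7), for $0\le s\le\ell$,
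$$bY(\xi)(t_j+s/M)=\psi_j(s)+Y_j(s),\qquad\mathbb E\|Y_j-\sigma(t_j)I_j\|^2=O(M^{-2}).\tag{8}$$
Here $\psi_j$ depends only on the noise before $t_j$, the process $Y_j$ is independent of that noise, and $I_j$ is a copy of $I$. Put $p_j(s)=p(t_j+s/M)$. Successive conditioning bounds the supremum in the lemma by $\prod_jF_j$, where
$$F_j=\sup_\psi\mathbb E\big[e^{-\theta\int_0^\ell p_j(\psi+Y_j)ds}\,\mathbf 1\{\psi+Y_j\ge0\}\big]\le1.$$

Fix a Lebesgue point $t<T$ of $p$, and let $j$ index the block containing it. Then $p_j\to p(t)$ in $L^1[0,\ell]$. Suppose that $\|Y_j\|\le\bar y$, that $\|Y_j-\sigma(t)I_j\|\le\varepsilon$, and that $y=\psi+Y_j\ge0$. The function $\tilde y=\min(\psi,\bar y)+\varepsilon+\sigma(t)I_j$ then satisfies $0\le\tilde y\le\min(y,2\bar y)+2\varepsilon$. Hence
$$\int p_jy\ge p(t)\int\tilde y-2(\bar y+\varepsilon)\|p_j-p(t)\|_{L^1}-2\varepsilon\|p_j\|_{L^1}.$$
Let $M\to\infty$, then $\varepsilon\to0$ and $\bar y\to\infty$. Since $I(a\,\cdot)$ has the law of $a^{k-1/2}I$, we obtain
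$$\limsup F_j\le F\big((\theta\sigma(t)p(t))^\alpha\ell\big).$$
Fatou's lemma now gives
$$\liminf\Big(-\frac1M\sum_j\log F_j\Big)\ge-\int_0^T\frac1\ell\log F\big((\theta\sigma p)^\alpha\ell\big)\,dt.$$
Let $\ell\to\infty$ and apply Fatou's lemma again. ∎

Under $P_h$, the process $Y(\eta)/\Lambda$ is a deterministic shift of $bY(\xi)$. Thus (4), (5) and Lemma 4 give
$$\sup_{h\in H}\mathbb E_{P_h}\big[\Phi_\theta(G/\Lambda);\|\eta\|\le r\sqrt\Lambda\big]\le e^{(-\Gamma\theta^\alpha+Cr^2+o(1))M}.\tag{9}$$

**Lemma 5.** *For $\theta,r>0$,*
$$\mathbb E\big[\Phi_\theta(G/\Lambda);\|\eta\|\le r\sqrt\Lambda\big]\ge e^{-\Gamma\theta^\alpha M-o(M)}.$$

*Proof.* We run the process of Lemma 3(b) at a speed matched to the multiplier. Put $e_y=\mathbb Ey$ and $e_u=\frac12\mathbb Eu^2$. There are finitely many speeds $a_i>0$ and a smooth partition of unity $(\chi_i)$ such that
$$\sum_i\int\chi_i\big(e_ua_i\,dt+\theta e_y\sigma a_i^{1/2-k}\,d\mu\big)\le\Gamma\theta^\alpha+C\varepsilon.\tag{10}$$
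To see this, let $a(t)=n$ on a Lebesgue-null set carrying the singular part of $\mu$. Elsewhere let $a(t)=\min\{n,(1+\lfloor n(\theta\sigma p)^\alpha\rfloor)/n\}$. If the $\chi_i$ are the indicators of the level sets of $a$, the left side of (10) tends to $(e_u+e_y)\int(\theta\sigma p)^\alpha dt$ as $n\to\infty$. Fix a large $n$, and approximate these indicators in $L^1(dt+d\mu)$ by a smooth partition of unity. Finally, multiply each $\chi_i$ by a cutoff that vanishes near $0$ and equals $1$ on $[t_0,T]$. This preserves (10).

Let $\beta=\int\mathbf e^\top d\xi$, extended independently to negative times. Brownian scaling by the factor $a_iM$ gives stationary processes $y_i\ge0$, all driven by this $\beta$, with
$$dy_i^{(k-1)}=u_i\,dt+d\beta,\qquad\tfrac12\mathbb Eu_i^2=e_ua_iM,\qquad b\,\mathbb Ey_i=e_ya_i^{1/2-k}.$$
Their derivatives of order less than $k$ have bounded second moments. Apply Lemma 2 to
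$$\sum_i\chi_i\big(\sigma y_i+\varepsilon/b-Y(\xi)\big).$$
By (7), the martingale terms in its $(k-1)$th derivative cancel, so this function lies in $W^{k,2}$. The resulting $U$ is adapted. Both $U$ and $\dot U-\mathbf e\sum_i\chi_iu_i$ are bounded in $L^2(dt\times\mathbb P)$. By convexity,
$$\tfrac12\mathbb E\|U\|_H^2\le Me_u\sum_ia_i\int\chi_i\,dt+O(\sqrt M).$$
Moreover, $\mathbb E\|U\|^2\le2\,\mathbb E[\|U\|_{L^2}\|U\|_H]=O(\sqrt M)$. On $[t_0,T]$ we have $bY(\xi+U)=\varepsilon+b\sigma\sum_i\chi_iy_i$.

Choose $r'\le r$ so that the term $O(r'^2)$ in (5) is at most $\varepsilon$. Let
$$\mathcal E=\{z:\|z\|\le r'\sqrt M,\ \ bY(z)\ge\varepsilon\text{ on }[t_0,T]\}.$$
Then $\mathbb P\{\xi+U\in\mathcal E\}\to1$. For $\xi\in\mathcal E$, the trajectory is feasible by (5) and the choice of $t_0$, and $\Phi_\theta(G/\Lambda)\ge e^{-\Theta(\xi)}$ with $\Theta=\theta M\int(bY+\varepsilon)d\mu$. Apply (2) and (10), and let $\varepsilon\to0$. ∎

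**Lemma 6.** *For $\theta,r\in(0,1]$, put $\bar a(\theta)=\alpha\Gamma\theta^{\alpha-1}$ and*
$$\mathcal E_\theta(r)=\big\{G\ge0,\ \ \|\eta\|\le r\sqrt\Lambda,\ \ |A/\Lambda-\bar a(\theta)|\le r\big\}.$$
*Then, for some $c=c(\theta,r)>0$,*
$$\mathbb EW^\theta=e^{-\Gamma\theta^\alpha M+o(M)},\qquad\mathbb E[W^\theta;\mathcal E_\theta(r)^c]\le e^{-(\Gamma\theta^\alpha+c)M}.$$

*Proof.* The lower bound on $\mathbb EW^\theta$ follows from Lemma 5 and (5) with $r\to0$. We claim that for every $r\ge0$,
$$\limsup M^{-1}\log\mathbb E[W^\theta;\|\eta\|\ge r\sqrt\Lambda]\le-\Gamma\theta^\alpha-cr^2.\tag{11}$$
For fixed $\delta>0$, (F1), Varadhan's upper bound and the uniqueness of $h^*$ give $\mathbb E[W;\|\eta\|\ge\delta]\le e^{-c/\lambda}$. By Jensen's inequality this region is negligible for $W^\theta$ too. We may therefore restrict to $\|\eta\|\le\delta$.

Put
$$\Pi(z)=\tfrac12L''[z,z]+\tfrac K2\int Y(z)^2d\mu-c_0\|z\|^2.$$
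By (6), for small $c_0>0$ there is $\bar t>1$ such that $\frac12\|z\|_H^2+t\Pi(z)\ge c\|z\|_H^2$ for $0\le t\le\bar t$. Applying (F1) to the closed set $\{\Pi\le-1\}$ and using homogeneity, we get $\mathbb Ee^{-t\Pi(\xi)}<\infty$ for $0\le t<\bar t$.

Fix $\theta'<\theta$. On the contact set, a feasible trajectory has $0\le G\le C\delta$ and $G^2=Y(\eta)^2+O(\|\eta\|^3)$. For small $\delta$ this gives $(1-\theta'/\theta)A+R\ge\Pi(\eta)$, so
$$W^\theta\le\Phi_{\theta'}(G/\Lambda)\,e^{-\theta\Pi(\xi)}.$$
By Hölder's inequality and exponential tightness, we may restrict $\zeta=\xi/\sqrt M$ to a compact subset of $\{\|z\|\ge r\}$.

Fix a point $z$ of this set, a smooth $v$, and $\varepsilon>0$. For $\zeta$ in a small ball around $z$, we have $\Pi(\zeta)\ge\Pi(z)-\varepsilon$ and $\langle v,\zeta\rangle_H\ge\langle v,z\rangle_H-\varepsilon$. Also, $G/\Lambda$ is within $\varepsilon$ of $\psi+bY(\xi)$, where $\psi=G(h^*)/\Lambda+\frac12G''[z,z]$ is deterministic. By (4), the ball contributes at most
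$$e^{(-\theta\Pi(z)-\langle v,z\rangle_H+C\varepsilon)M}\;\mathbb E\big[e^{\sqrt M\langle v,\xi\rangle_H}\Phi_{\theta'}(\psi+\varepsilon+bY(\xi))\big].$$
A Cameron–Martin shift only changes $\psi$. By Lemma 4, the last expectation is therefore at most $\exp\{(\frac12\|v\|_H^2-\Gamma\theta'^\alpha+o(1))M\}$. Optimize over $v$ at each $z$ and take a finite cover. The left side of (11) is then at most
$$-\Gamma\theta'^\alpha-\inf_{\|z\|\ge r}\big(\tfrac12\|z\|_H^2+\theta\Pi(z)\big).$$
Letting $\theta'\to\theta$ proves (11). The case $r=0$ gives the upper bound on $\mathbb EW^\theta$.

Finally, apply (5) and (9) with $\theta\pm t$ in place of $\theta$. Chernoff's bound gives
$$\mathbb E\big[W^\theta;\|\eta\|\le r'\sqrt\Lambda,\ |A/\Lambda-\bar a(\theta)|>r\big]\le e^{(-\Gamma\theta^\alpha-tr+Ct^2+Cr'^2+o(1))M}.$$
Choose $t$ small, then $r'\le r$ small, and use (11) with $r'$. ∎

We now finish the proof of Theorem 1. The expansion of $V_\lambda$ follows from (3) and Lemma 6. It implies $Q\le e^{C/\lambda}P_0$, so Fernique's theorem and Jensen's inequality give
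$$\mathbb E_Q\,e^{c\|\omega\|^2}\le\big(\mathbb E_Q\,e^{c\|\omega\|^2/\lambda}\big)^\lambda\le C.\tag{12}$$
By Lemma 6, $Q(\mathcal E_1(r)^c)\le e^{-cM}$. On $\mathcal E_1(r)$,
$$dQ/dP_{h^*}\le e^{(D+Cr+o(1))M}.\tag{13}$$
For small $r$, part (a) follows from Lemma 1(b) with $\varphi=1$ and $\varphi=u[\omega-\bar\omega]$, together with (12) and Markov's inequality. By (9), uniformly in $h$,
$$P_h(\mathcal E_1(r))\le e^{(\alpha\Gamma+r)M}e^{(-\Gamma+Cr^2+o(1))M}\le e^{(-D+Cr+o(1))M}.$$
Part (b) follows from Lemma 1(a). ∎

**Remark 1.** When $\Gamma>0$, the variance of the weights does not determine the threshold. Lemma 5 with $\theta=2$ gives $\mathbb Ew^2\ge e^{(2-2^\alpha)\Gamma M-o(M)}$ under $P_{h^*}$, and $2-2^\alpha>1-\alpha$. Chebyshev and $\chi^2$ bounds therefore overestimate the constant in the exponent.

### B. Trade-off between performance and the number of samples

**Theorem 2.** *Under Assumptions 1 and 2, let $\Gamma>0$, $P=P_{h^*}$, and $M^{-1}\log N\to\varrho\in(0,\infty)$. The exact PI control satisfies $A(\bar\omega)/\Lambda\to\alpha\Gamma$ and $\|\bar\omega-h^*\|=o(\sqrt\Lambda)$. The computed control satisfies, in probability,*
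$$\frac{A(\hat\omega)}{A(\bar\omega)}\to\max\big\{1,(D/\varrho)^{k-1/2}\big\}.$$

*Proof.* Let $\theta=\min\{1,(\varrho/D)^{1/\alpha}\}$. We show that, with probability tending to one, the samples outside $\mathcal E_\theta(r)$ carry a fraction at most $e^{-cM}$ of the total weight. For $\varrho>D$ this follows from Theorem 1(a), Lemma 6 and Markov's inequality.

For $\varrho\le D$ we have $(\varrho-\Gamma\theta^\alpha)/\theta=-\bar a(\theta)$. Since $\sum W\le(\sum W^\theta)^{1/\theta}$, Lemma 6 and Markov's inequality bound the sum of $W$ over these samples by $e^{-(\bar a(\theta)+2c)M}$.

Now take $\theta'<\theta$. On $\mathcal E_{\theta'}(r')$ we have $W=e^{-(\bar a(\theta')+O(r'))M}$, so Lemma 6 gives
$$P_{h^*}(\mathcal E_{\theta'}(r'))\ge e^{-(D\theta'^\alpha+Cr'+o(1))M}.$$
Note that $D\theta'^\alpha<\varrho$. Choose $\theta'$ close to $\theta$ and then $r'$ small. With probability tending to one, some sample lies in this set and has $W\ge e^{-(\bar a(\theta)+c)M}$. This proves the claim.

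All samples have $\|\eta\|\le1$ with probability tending to one, since $Ne^{-c/\lambda}\to0$. Hence $\hat\omega$ is within $Ce^{-cM}$ of the closed convex hull of $\mathcal E_\theta(r)$. Since $A=\int Y(\eta)d\mu+O(\|\eta\|^2)$, we get $A(\hat\omega)/\Lambda=\bar a(\theta)+O(r)$. By Lemma 6 and (12), $\bar\omega$ is likewise within $Ce^{-cM}$ of the closed convex hull of $\mathcal E_1(r)$. Let $r\to0$ and use $(1-\alpha)/\alpha=k-\frac12$. ∎

**Remark 2.** In this range of sample sizes,
$$A(\hat\omega)\sim\alpha\Gamma\max\Big\{\lambda^{2k/(2k+1)},\ \sqrt\lambda\,(D/\log N)^{k-1/2}\Big\}.$$
The first term is the safety margin that the noise calls for. The second is the larger margin caused by a shortage of samples, and it decreases only as a power of $\log N$.

### C. Sampling complexity with Gaussian sampling laws

A Gaussian law on $\Omega$ may have any mean and any covariance, including a degenerate one. This covers colored noise, spline parameterizations, and covariance steering by linear feedback on the noise. For linear dynamics it also covers linear state feedback.

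**Theorem 3.** *Under Assumptions 1 and 2, let $\Gamma>0$. There is $c>0$ with the following property. Let $P$ be any Gaussian law on $\Omega$, or any mixture of at most $e^{cM}$ such laws, possibly depending on $\lambda$. If $N\le e^{cM}$, then $\hat E\le e^{-cM}$ with probability at least $1-e^{-cM}$. In particular, (1) fails.*

*Proof.* We use the following lemma, which is proved in the Appendix.

**Lemma 7.** *For every $C_1>0$ there is $c>0$ with the following property. For every $d$ and every Gaussian vector $y\in\mathbb R^d$, there is a set $\mathcal F$ of volume at most $e^{-(C_1+1)d}$ such that*
$$\mathbb P\Big\{y\ge0,\ \sum_jy_j\le C_1d,\ y\notin\mathcal F\Big\}\le e^{-cd}.$$

Choose $p_0>0$ so that $\{p\ge p_0\}$ has positive measure. Cut $[0,T]$ into blocks of length $1/M$. For a fixed $\delta>0$, this set fills a fraction at least $\delta$ of $d\ge cM$ blocks. Let $T_1,\dots,T_d$ be its intersections with these blocks, and define the affine functionals
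$$y_j(\omega)=1+\frac M\Lambda\int_{T_j}Y(\omega-h^*)\,dt.$$
Up to a null set, each $T_j$ lies in the contact set. For small $r$, (5) shows that on $\mathcal E_1(r)$,
$$y\ge0,\qquad\sum_jy_j\le2d+\frac{MA}{p_0\Lambda}\le C_1d.$$

Under $P_{h^*}$, given the noise before its block, $y_j$ is Gaussian with variance at least $c$. This follows from (8) and the bound $\operatorname{Var}\int_{T'}I\,ds\ge c(\delta)$ for every $T'\subset[0,1]$ of measure at least $\delta$. Indeed, the Wiener kernel of this integral is at least $(\delta/2)(\delta/4)^{k-1}/(k-1)!$ on $[0,\delta/4]$. So the density of $y$ under $P_{h^*}$ is at most $C^d$. By (13), after enlarging $C_1$,
$$Q(\mathcal E_1(r)\cap\{y\in\mathcal F\})\le e^{C_1d}\operatorname{vol}(\mathcal F)$$
for every Borel set $\mathcal F$.

If $P$ is Gaussian, take $\mathcal F$ from Lemma 7 and put $\mathcal E=\mathcal E_1(r)\cap\{y\notin\mathcal F\}$. Then $P(\mathcal E)$ and $Q(\mathcal E^c)$ are at most $e^{-c'M}$, with $c'>0$ independent of $P$. For a mixture, intersect the events of its components. Lemma 1(a) gives the result with $c=c'/4$. ∎

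The bound is uniform in $P$, so it also applies when $P$ has been fitted to any number of earlier trajectories.

### D. Sampling complexity with a truncated Gaussian

Let $C_0>0$ bound the second derivative of $G$ near $h^*$. For a path $h$ and a number $s$, define the convex set
$$\mathcal C=\big\{\omega:\ \|\omega-h\|\le2s\sqrt\lambda,\ \ G(h)+G'(h)(\omega-h)\ge-2C_0s^2\lambda\big\}$$
and the probability law
$$P^{\rm tr}=Z_{\rm tr}^{-1}\,e^{-(S(h)+S'(h)(\omega-h))/\lambda}\,\mathbf 1_{\mathcal C}\,P_0.$$
This is a Gaussian law restricted to a convex corridor. It is built from one linearization of the model.

**Theorem 4.** *Under Assumptions 1 and 2, there are $s_0,c,C>0$ with the following property. If $s_0\le s\le\sqrt M$ and $\|h-\bar\omega\|\le s\sqrt\lambda$, then $N$ samples from $P^{\rm tr}$ satisfy (1) except with probability at most*
$$C(\epsilon_1^{-1}+\epsilon_2^{-1})\big(e^{Cs^2}N^{-1/2}+e^{-cs^2}\big).$$

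*Proof.* The feasible set need not be convex. The main step is to show that $Q$ nevertheless concentrates at the scale of the noise.

**Lemma 8.** *For $0\le s\le\sqrt M$, $\ Q\{\|\omega-\bar\omega\|>s\sqrt\lambda\}\le Ce^{-cs^2}$. Also, $\mathbb E_Q\|\omega-\bar\omega\|^2\le C\lambda$.*

*Proof.* We follow Maurey's derivation of concentration from (F4) [22], adding a correction that makes the midpoint of two feasible paths feasible. In this proof, all maps are written as functions of $\eta$.

Put $\delta=\sqrt\Lambda$ and let $s\ge1$ be arbitrary. Let $\mathcal E_\pm\subset\{\|\eta\|\le\delta,\ G\ge0\}$ be Borel sets such that $\eta\pm z\in\mathcal E_\pm$ with $z\in H$ implies $\|z\|_H\ge s\sqrt\lambda$. We claim that
$$Q(\mathcal E_+)Q(\mathcal E_-)\le Ce^{-cs^2}.\tag{14}$$

The functions $\Xi(z)=\frac12G''[z,z]-\frac K2Y(z)^2$ with $\|z\|_H\le1$ form a compact subset of $C[0,T]$. Fix a small $\varepsilon>0$. By Lemma 2, there is a finite set $\mathcal V$ of smooth paths such that each of these $z$ has a $v\in\mathcal V$ with
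$$\Xi(z)+\varepsilon\le Y(v)\le\Xi(z)+3\varepsilon\quad\text{on }[t_0,T].$$

Let $\eta\pm z\in\mathcal E_\pm$, and first suppose that $\|z\|_H\le\sqrt\delta$. Choose $a=2^js\sqrt\lambda$, $j\ge1$, with $a/2\le\|z\|_H<a$. Let $v$ correspond to $z/a$, and put $\tilde\eta=\eta+a^2v$, so that $\|\tilde\eta\|\le C\delta$.

A bar will denote the average of the values at $\eta\pm z$. Let $G_\Delta$ be half the difference of the two values of $G$. Feasibility gives $\bar G\ge|G_\Delta|\ge\frac K2G_\Delta^2$, and $G_\Delta=Y(z)+o(a)$. Taylor's formula gives, uniformly,
$$G(\tilde\eta)=\bar G-\tfrac12G''[z,z]+a^2Y(v)+o(a^2),$$
$$R(\tilde\eta)=\bar R-\tfrac12L''[z,z]+o(a^2).$$
Therefore $0\le G(\tilde\eta)\le\bar G-\frac K2Y(z)^2+4\varepsilon a^2$ on $[t_0,T]$, and $\tilde\eta$ is feasible. By (6), for small $\varepsilon$,
$$(A+R)(\tilde\eta)\le\bar A+\bar R+\tfrac12\|z\|_H^2-ca^2.$$
Equivalently,
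$$\sqrt{W(\eta+z)W(\eta-z)}\,e^{-\|z\|_H^2/2\lambda}\le e^{-ca^2/\lambda}\,W(\eta+a^2v).$$

If instead $\|z\|_H>\sqrt\delta$, the left side is at most $\exp\{CM-M/(4\delta)-s^2/4\}\le e^{-s^2/4}\,\mathbb EW$. Thus (F4) applies with $F_\pm=W\mathbf 1_{\mathcal E_\pm}$ and
$$F_0(\eta)=e^{-s^2/4}\,\mathbb EW+\sum_{a,v}e^{-ca^2/\lambda}\,W(\eta+a^2v)\,\mathbf 1\{\|\eta+a^2v\|\le C\delta\}.$$
Since $v$ is smooth, the Cameron–Martin formula bounds the expectation of each summand by $e^{-(c-C\delta)a^2/\lambda}\,\mathbb EW$. Summing over $j$ and $v$ proves (14).

Let $\tilde Q$ be $Q$ conditioned on $\|\eta\|\le\delta$. Consider one coordinate of the increment $\eta_t-\eta_{t'}$. Apply (14) to the set where it lies on one side of its $\tilde Q$-median and the set where it lies at least $2s\sqrt{\lambda|t-t'|}$ beyond the median on the other side. It follows that the centered increments are sub-Gaussian under $\tilde Q$, with scale $C\sqrt{\lambda|t-t'|}$. Dudley's chaining bound [23, Section 8.1] gives
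$$\tilde Q\{\|\eta-\mathbb E_{\tilde Q}\eta\|>s\sqrt\lambda\}\le Ce^{-cs^2}\qquad(s\ge0).$$
By Lemma 6, $Q\{\|\eta\|>\delta\}\le e^{-cM}$. By (12), this event contributes at most $Ce^{-cM/2}=o(\lambda)$ to the first two moments. Both claims follow. ∎

We return to the theorem. Let $\mathcal E=\{\|\omega-h\|\le2s\sqrt\lambda\}$. Lemma 8 gives $Q(\mathcal E^c)\le Ce^{-cs^2}$. By Lemma 6 and (12), this ball lies within $C\sqrt\Lambda$ of $h^*$. Taylor's formula shows that its feasible paths belong to $\mathcal C$, and that $S$ differs from its linearization by at most $Cs^2\lambda$ there. Hence $Z_{\rm tr}>0$ for $s\ge s_0$, and
$$Q\le e^{Cs^2}(Z_{\rm tr}/Z)\,P^{\rm tr}\quad\text{on }\mathcal E.$$

Conversely, every $\omega\in\mathcal C$ has $G(\omega)\ge-4C_0s^2\lambda$. By Lemma 2, choose a smooth $v_0$ with $Y(v_0)\ge4C_0+1$ on $[t_0,T]$. Then $\omega+s^2\lambda v_0$ is feasible. This shift changes $S/\lambda$ by at most $Cs^2$, and its Cameron–Martin factor is at least $e^{-Cs^2}$ on $\mathcal C$. So $Z\ge e^{-Cs^2}Z_{\rm tr}$.

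Apply Lemma 1(b) with $\bar w=e^{Cs^2}$ to $\varphi=1$ and to $\varphi=u[\omega-\bar\omega]/\sqrt\lambda$. The second function is bounded in $L^2(Q)$ by Lemma 8. Markov's inequality completes the proof. ∎

**Corollary 1.** *Under Assumptions 1 and 2, fix $\epsilon_1,\epsilon_2$ and a risk $\rho\in(0,1)$. If $\|h-\bar\omega\|=O(\sqrt\lambda)$, then for a suitable $s$ the truncated sampler achieves (1) with risk $\rho$ using $N\le C(\epsilon_1\epsilon_2\rho)^{-C}$ samples, for all small $\lambda$. If $h=h^*$, then $N=e^{o(M)}$ suffices.*

*Proof.* In the first case take $s^2=C+C\log(1/(\epsilon_1\epsilon_2\rho))$. In the second, Lemma 6 and (12) give $\|h^*-\bar\omega\|=o(\sqrt{\lambda M})$, so we can take $s\to\infty$ with $s^2=o(M)$. ∎

These bounds count evaluations of the nonlinear model. They do not include the work of finding $h$ or of drawing from the log-concave law $P^{\rm tr}$.

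## IV. Examples

### A. Aerial vehicle along a wall

Let the distance to a wall obey $\ddot y=u$, with $g=y$, $q=\frac12(y+1)^2$ and $\phi=0$. The target lies behind the wall. Here $k=2$ and $\sigma=1$.

For a small $t_1>0$, solve $y^{(4)}+y+1=0$ on $[0,t_1]$ with $(y,\dot y,\ddot y,y^{(3)})(t_1)=(0,0,0,-1)$. This solution is positive before $t_1$. Continue it by zero, and take its position and velocity at time $0$ as the initial state. Integration by parts verifies stationarity with $\mu=\delta_{t_1}+\mathbf 1_{[t_1,T]}dt$. The problem is strictly convex, so Assumption 1 holds. The threshold is
$$\log N\sim\tfrac35\,\kappa_2\,(T-t_1)\,\lambda^{-1/5}.$$
By Theorem 3, no linear inner-loop controller improves the power $1/5$.

### B. Ground vehicle around a disc

Let $\dot x=u$ in the plane, with $q=0$ and a quadratic terminal cost. Let $g=|x|-r_0$, smoothed near the origin. Here $k=1$ and $\sigma=1$. Suppose that the optimal path is unique, has speed $v$, and follows the circle through an angle $\vartheta$ before leaving it. This happens when the target is hidden behind the disc, lies off the axis of symmetry, and has a large weight.

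On the arc, the multiplier density is the centripetal acceleration $p=v^2/r_0$. A variation $z$ tangent to the circle has $|\dot z|^2\ge(v/r_0)^2|z|^2$, which cancels the negative curvature term in $L''$. Equality forces $|z|$ to be constant on the arc, and $z_0=0$, so the second-order condition holds. The threshold is
$$\log N\sim DM=\frac{\kappa_1}3\,\vartheta\Big(\frac{vr_0}\lambda\Big)^{1/3}\approx0.619\,\vartheta\Big(\frac{vr_0}\lambda\Big)^{1/3}.$$

**Table I.** Leading term of the threshold for $\vartheta=\pi/2$. The entries evaluate the formula and omit the factor $e^{o(M)}$.

| $vr_0/\lambda$ | $DM$ | $e^{DM}$ |
|---|---|---|
| $10^2$ | 4.5 | $9\times10^1$ |
| $10^3$ | 9.7 | $2\times10^4$ |
| $10^4$ | 20.9 | $1\times10^9$ |

## V. Conclusion and Discussion

When a nondegenerate optimal trajectory presses on a smooth obstacle for a positive length of time, the order of the constraint fixes how the PI sampling complexity grows as $\lambda\to0$. The multiplier and the input gain fix the constant in the exponent. Linear feedback can remove the sampling cost of instability, but no Gaussian law removes the sampling cost of the obstacle. Truncating the sampler to a convex corridor around a good linearization does remove it.

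The results concern continuous time, a state-independent input matrix, and a hard constraint. We expect them to describe time steps much smaller than $\lambda^{1/(2k+1)}$, but have not proved this. Finite penalties, state-dependent input matrices, and the values of $\kappa_k$ for $k\ge2$ are left open.

## Appendix

### A. Proof of Lemma 3

(a) After time $\ell$, the process $I$ is a polynomial determined by the past plus an independent copy of $I$. Hence $F(\ell+\ell')\le F(\ell)F(\ell')$, and the limit exists and equals $\sup_\ell(-\log F(\ell)/\ell)$. It is positive because
$$F(1)\le\sup_{a\in\mathbb R}\mathbb Ee^{-|a+\int_0^1I|}<1.$$
It is finite because we may take $\psi=1$ and use the small ball bound $\mathbb P\{\sup_{[0,\ell]}|I|\le1\}\ge e^{-C\ell}$ for $\ell\ge1$ [24].

(b) We take a nearly optimal strategy on a long window and average its time translates.

Fix a large $\ell$ and a $\psi$ whose expectation in the definition of $F(\ell)$ is at least $e^{-\kappa_k\ell-1}$. Normalize the integrand to a density with respect to Wiener measure. By (F2), the resulting law is that of a path $\beta+\int u^\circ dt$. Let $y^\circ$ be $\psi$ plus the $(k-1)$-fold integral of this path. Then
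$$y^\circ\ge0,\qquad\mathbb E\int_0^\ell\big(y^\circ+\tfrac12(u^\circ)^2\big)dt\le\kappa_k\ell+1.\tag{15}$$
The density is log-concave. By (F3), the centered process $z=y^\circ-\mathbb Ey^\circ$ satisfies
$$\mathbb E|z^{(k-j)}(t)|^2\le\ell^{2j-1}\qquad(1\le j\le k).\tag{16}$$

Replace $y^\circ$ and $u^\circ$ by their conditional expectations given $\beta$. Jensen's inequality preserves (15) and (16). Future increments of $\beta$ are independent of the past, so the new processes are adapted functionals of $\beta$ alone. They satisfy $dz^{(k-1)}=(u^\circ-\mathbb Eu^\circ)dt+d\beta$.

Now let $\beta$ be two-sided. For $s\in\mathbb R$, let $z_s$ and $u_s$ be the processes on $[s,s+\ell]$ obtained by applying the functionals $z$ and $u^\circ-\mathbb Eu^\circ$ to the increments of $\beta$ after time $s$. Take a smooth probability density $\chi\le1+\delta$ with compact support in $(0,1)$, and put $\chi_\ell(t)=\chi(t/\ell)/\ell$. Define
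$$y(t)=\int\chi_\ell(t-s)\big(\mathbb Ey^\circ(t-s)+z_s(t)\big)ds.$$
This process is nonnegative, adapted and stationary. Its deterministic part is a constant, so the shift $\psi$ has disappeared. By the Leibniz rule and stochastic Fubini, $dy^{(k-1)}=u\,dt+d\beta$, where
$$u(t)=\int\chi_\ell(t-s)u_s(t)\,ds+\sum_{j=1}^k\binom kj\int\chi_\ell^{(j)}(t-s)\,z_s^{(k-j)}(t)\,ds.$$
Since $\|\chi_\ell^{(j)}\|_{L^1}=O(\ell^{-j})$, (16) shows that the sum has $L^2$ norm $O(\ell^{-1/2})$. Jensen's inequality and (15) then give
$$\mathbb E[y+\tfrac12u^2]\le(1+\delta)(\kappa_k+1/\ell)+O(\ell^{-1/2}).$$
Choose $\delta$ small and then $\ell$ large.

(c) The Dirichlet operator $-\frac12\partial_y^2+y$ on $(0,\infty)$ has ground state $\operatorname{Ai}(2^{1/3}y+z_1)$ and lowest eigenvalue $E_0=2^{-1/3}|z_1|$. By the Feynman–Kac formula, the supremum in $F(\ell)$ restricted to constant $\psi$ is $e^{-E_0\ell+O(1)}$. Thus $\kappa_1\le E_0$. Conversely, apply (2) on $[0,\ell]$ to the process from (b), conditionally on the past at time $0$. This gives $E_0\ell-O(1)\le(\kappa_1+\varepsilon)\ell$ for every $\varepsilon>0$. ∎

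### B. Proof of Lemma 7

If $y$ is degenerate, let $\mathcal F$ be its support. Otherwise, let $\mathcal F$ be the set where its density exceeds $e^{(C_1+1)d}$. Write $y_j=m_j+s_j\zeta_j$, where $m_j$ depends on the earlier coordinates, $s_j>0$ is constant, and the $\zeta_j$ are independent standard normal variables.

Suppose first that $\sum_j\log s_j<-(C_1+3)d$. Whenever $\sum_j\zeta_j^2\le2d$, the logarithm of the density at $y$ exceeds $(C_1+2-\log\sqrt{2\pi})d$, so $y\in\mathcal F$. The complementary event has probability at most $e^{-cd}$.

Now suppose that $\sum_j\log s_j\ge-(C_1+3)d$. For $x>0$, define
$$\varphi(x)=-\log\sup_{a\in\mathbb R}\mathbb E\big[e^{-x(a+\zeta_1)}\,\mathbf 1\{a+\zeta_1\ge0\}\big].$$
This function is nondecreasing, and $\varphi(x)\ge\log x$ because the normal density is at most one. Separating the cases $a\le r$ and $a>r$ gives, for every $r>0$,
$$1-e^{-\varphi(x)}\ge\min\big\{\mathbb P\{\zeta_1<-r\},\ \tfrac12(1-e^{-xr})\big\}.$$
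Hence $\varphi>0$, and $\varphi(x)/x\to\infty$ as $x\to0$.

Put $C_2=2C_1+4$. Choose $x_0>0$ such that $\varphi(x)\ge e^{C_2}x$ for $x\le x_0$. Then choose $\theta\in(0,\frac12]$ with $\theta(C_2-\log\theta)\le\frac12\varphi(x_0)$. We claim that
$$\varphi(\theta s)\ge\theta(C_2+\log s)\qquad(s>0).$$
For $\theta s\le x_0$, this follows from $C_2+\log s\le e^{C_2}s$. For $\theta s>x_0$, the right side equals $\theta(C_2-\log\theta)+\theta\log(\theta s)$, and each term is at most $\frac12\varphi(\theta s)$.

Markov's inequality and successive conditioning now give
$$\mathbb P\Big\{y\ge0,\ \sum_jy_j\le C_1d\Big\}\le\exp\Big\{\theta C_1d-\sum_j\varphi(\theta s_j)\Big\}\le e^{-\theta d}.\qquad∎$$
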